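# Constant-Factor Optimal Triangulations and Near-Optimal Branching Trees for Polynomial Maps of Fixed Degree and Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial branch-and-bound and piecewise linear methods relax polynomial equations $w=f(x)$ by subdividing a box and convexifying over each cell. Let $N$ be the least number of convex sets, of any shape and with any overlap, that cover the box and over each of which the convex hull of the graph of $f$ stays within $\varepsilon$ of the graph. For every polynomial map of degree at most $D$ in $n$ variables, we show that this accuracy is attained by a triangulation with at most $CN$ simplices. It is also attained by a tree of two-way hyperplane splits with at most $CN(1+\log N)^C$ leaves. The constant $C$, which we do not estimate, depends only on $n$ and $D$. It does not depend on the coefficients, the number of equations, the box or the tolerance. For a single polynomial on $[-1,1]^n$ with Hessian $H$, we also show that $N$ is within such a constant factor of $\int\det(I+\varepsilon^{-2}H^2)^{1/4}$, with no assumption on the rank or signature of $H$. The results concern subdivisions that are accurate over the whole box, and do not account for pruning.

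**Key words.** Polynomial programming, bilinear programming, spatial branching, piecewise linear approximation, anisotropic triangulation, invariant theory.

## 1. Introduction

We study how to subdivide the domain of a polynomial program written as

$$PP:\quad \text{Minimize } c^tx+d^tw\quad\text{subject to}\quad (x,w)\in Z,\quad w=f(x),\quad x\in\Omega. \tag{1.1}$$

Here $Z$ is a polyhedron, $\Omega\subset R^n$ is a full-dimensional box, and $f:R^n\to R^q$ is a polynomial map of degree at most $D$, where $D\ge2$. Jointly constrained and bilinearly constrained bilinear programs have this form with $D=2$.

Fix any norm $|\cdot|$ on $R^q$ and a tolerance $\varepsilon>0$. Call a convex set $K$ *flat* if

$$\Big|\sum_i\lambda_if(x_i)-f\Big(\sum_i\lambda_ix_i\Big)\Big|\le\varepsilon \tag{1.2}$$

for every convex combination of points $x_i\in K$. This says that every point $(x,w)$ in the convex hull of the graph over $K$ satisfies $|w-f(x)|\le\varepsilon$. Flatness is therefore what is required for the convexified subproblem over $K$ to be accurate for every $Z$. Let $N=N(f,\Omega,\varepsilon)$ be the least number of flat convex sets that cover $\Omega$.

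Algorithms use much more rigid subdivisions than arbitrary covers. Continuous piecewise linear models are built on triangulations, and branch-and-bound obtains its cells by repeatedly splitting a node. Al-Khayyal and Falk [1] split a rectangle into four. Sherali and Alameddine [17], when introducing the Reformulation-Linearization Technique for bilinear programs, showed that two-node splits on one set of variables suffice for convergence. They proposed to investigate triangular and quadrilateral cells, linear substitutions and better branching strategies, and they pointed to the extension to polynomial programs in [18]. These proposals raise the question of how close such schemes can come to the best subdivision of any kind.

Optimal subdivisions are well understood in some cases. For one bivariate quadratic, optimal triangle densities for several kinds of approximation are studied by Pottmann et al. [16], Atariah, Rote and Wintraecken [2], and Burlacu, Hager and Hildebrand [4]. The minimum number of linear pieces under an accuracy constraint is also the subject of [7]. For a fixed smooth scalar function, the theory of anisotropic meshes gives estimates as $\varepsilon\to0$ in terms of the Hessian determinant [5, 6, 14]. These estimates are not uniform in the function, and they do not identify the order of growth when the determinant vanishes identically. The closest uniform results known to us are those of Li and Yang [13] and Guth, Maldague and Oh [9]. In order to prove decoupling inequalities, they cover the domain of one bivariate polynomial by flat parallelograms with controlled overlap.

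We treat all polynomial maps, with constants that depend only on $n$ and $D$. Theorem 2 gives a triangulation into $O(N)$ flat simplices, and shows that $N$ is determined up to a constant by the volumes of individual flat sets. Theorem 3 gives a two-node branching tree whose leaves are flat and whose size exceeds $N$ by at most a polylogarithmic factor. Theorem 4 evaluates $N$ up to a constant when $q=1$. The branching hyperplanes must be allowed to turn from node to node: an example shows that any fixed finite set of directions can require order $\varepsilon^{-n/2}$ cells when $N=O(\varepsilon^{-3/2})$. A particular instance of $PP$ may be solved with fewer nodes through pruning, and we make no optimality claim in that sense.

The main difficulty is that the largest flat ellipsoid at a point is far from unique. Already for $x_1x_2$, all sufficiently small axis-parallel ellipses of a given area are equally flat. Ellipsoids chosen independently at nearby points may cross, and then they cannot be fitted together. We give a tie-breaking rule under which they vary slowly. An essential tool is the comparison of a minimum over a group orbit with invariant polynomials, which Gressman [8] used to study affine curvature.

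Section 2 develops this tool and derives a lower bound on $N$. Sections 3 and 4 construct the triangulation and the branching tree. Section 5 treats a single polynomial, including the bilinear objective, and Section 6 gives a summary and some open questions.

Throughout, $C$ and $c$ denote positive constants that depend only on $n$ and $D$ and may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$. The Euclidean unit ball is $B$, and $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices. The box $2\Omega$ has the same center as $\Omega$ and twice its side lengths.

## 2. An Algebraic Measure of Cell Size

By rescaling, assume in all proofs that $\Omega=[-1,1]^n$ and $\varepsilon=1$. The values of $f$ span a space of dimension at most $\binom{n+D}{D}$. By John's theorem, $|\cdot|$ is within a factor $C$ of a Euclidean norm on this space. We may therefore regard $f$ as a map into a Euclidean space of that fixed dimension.

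We often use the equivalence of all norms on polynomials of bounded degree. For such polynomials, and a fixed $\theta>0$, homogeneity and compactness also give

$$\int_\Omega\|p\|^\theta\asymp\max_\Omega\|p\|^\theta,\qquad \max_\Omega|p_1p_2|\asymp\max_\Omega|p_1|\,\max_\Omega|p_2|. \tag{2.1}$$

### ADMISSIBLE MATRICES

By a *module* we mean a finite-dimensional Euclidean space with a rational linear right action $u\mapsto u\cdot T$ of $GL_n(R)$, in which $T^t$ acts as the adjoint of $T$. Direct sums and tensor products of modules are modules. Orthogonal matrices act isometrically. If $X$ is symmetric, then $e^{tX}$ acts as $e^{t\hat X}$ with $\hat X$ symmetric. Hence $\|u\cdot Te^{tX}\|^2$ is a nonnegative combination of exponentials in $t$, and for $u\neq0$,

$$t\mapsto\log\|u\cdot Te^{tX}\|\quad\text{is convex}. \tag{2.2}$$

By polar decomposition, any two invertible matrices are related by $T'=Te^XQ$, with $X$ symmetric and $Q$ orthogonal.

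Give a polynomial map $g=\sum_\alpha g_\alpha z^\alpha$ the Fischer norm $\|g\|^2=\sum_\alpha\alpha!\,\|g_\alpha\|^2$. For this norm, the adjoint of a linear substitution is the transposed substitution. Let $\mathcal W$ be the module of pairs $\xi=(g,A)$, where $g$ has only terms of degrees $2,\dots,D$ and $A$ is an $n\times n$ matrix, with

$$\xi\cdot T=(g\circ T,\,AT).$$

Note that $\|\xi\cdot tT\|\le t\|\xi\cdot T\|$ for $0<t\le1$. Put

$$\delta(\xi)=\sup\{|\det T|:\ \|\xi\cdot T\|\le1\}\in(0,\infty]. \tag{2.3}$$

The supremum is attained when $A$ is invertible. Call an invertible $T$ *admissible for* $g$ if $\|(g,I)\cdot T\|\le1$.

The nonlinear part of $f$ at $x$ is

$$J_x(z)=f(x+z)-f(x)-f'(x)z.$$

We say that $T$ is *admissible at* $x$ if it is admissible for $J_x$, and we write $\delta(x)=\delta(J_x,I)$.

**LEMMA 1.** *There is a constant $c_0\le1$ for which the following hold.*

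*(a) If $\|J_x\circ T\|\le1$, then $\|J_y\circ T\|\le C$ for all $y\in x+TB$.*

*(b) If $\|J_x\circ T\|\le1$, then $f$ is within $1/2$ of its tangent map at $x$ throughout $x+c_0TB$. In particular, this ellipsoid is flat.*

*(c) If $K\subseteq2\Omega$ is flat and $x\in K$, then $\operatorname{vol}K\le C\delta(x)$.*

*Proof.* The map $J_{x+Th}\circ T$ is obtained from $J_x\circ T$ by translating its argument by $h$ and deleting the affine terms. This proves (a). Part (b) follows from $|J_x(Tz)|\le C\|z\|^2$ on $B$.

For (c), we may assume that $K$ is closed and has an interior. Let $x_0,\dots,x_n$ be the vertices of a simplex of largest volume in $K$, and let $T$ have columns $x_i-x_0$. Maximality gives $K\subseteq x_0+T[-1,1]^n$. By (1.2), $f(x_0+Tz)$ is within $1$ of an affine map on the standard simplex, so its nonlinear coefficients are bounded. Translating as in (a) gives $\|J_x\circ T\|\le C$. Since also $\|T\|\le C$, the matrix $cT$ is admissible at $x$. Thus $\operatorname{vol}K\le2^n|\det T|\le C\delta(x)$. □

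Let $v(x)$ be the supremum of the volumes of flat convex sets $K$ with $x\in K\subseteq2\Omega$. Parts (b) and (c) show that $v(x)\asymp\delta(x)$ for $x\in\Omega$.

### COMPARISON WITH A POLYNOMIAL

We use three classical facts about rational representations of $GL_n(\mathbb C)$. The ring of invariant polynomials is finitely generated, and invariants separate distinct closed orbits [15]. Moreover, if a $U(n)$-invariant Hermitian norm has a critical point on an orbit, then that orbit is closed [12]. For the complexification of a module, the real invariants span the complex ones, because $GL_n(R)$ is Zariski dense.

**LEMMA 2.** *Let $u$ be a fixed nonzero vector in a module $\mathcal U$. There are a polynomial map $P$ on $\mathcal W$ and a rational $\theta>0$ such that*

$$\inf\{\|u\cdot T\|:\ \|\xi\cdot T\|\le1\}\asymp\|P(\xi)\|^\theta\quad\text{for all }\xi\in\mathcal W. \tag{2.4}$$

*Here the constants may also depend on $\mathcal U$ and $u$.*

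*Proof.* Choose nonconstant generators $P_j$ of the invariants of $\mathcal W\oplus\mathcal U$ that are homogeneous in each summand. Let $m_j$ be the degree of $P_j$ in the second summand. Since $\xi\cdot tI\to0$ as $t\to0$, an invariant that depends only on $\xi$ is constant. Hence $m_j\ge1$. If $\|\xi\cdot T\|\le1$, then

$$|P_j(\xi,u)|=|P_j(\xi\cdot T,u\cdot T)|\le C\|u\cdot T\|^{m_j}. \tag{2.5}$$

For the converse, consider the compact set of unit vectors $a\in\mathcal W\oplus\mathcal U$ that have minimum norm in their own real orbits. For such an $a$ and real matrices $X,Y$, the derivative of $\|a\cdot e^{t(X+\mathrm iY)}\|^2$ at $t=0$ is $2\langle\hat Xa,a\rangle=0$. The complex orbit of $a$ is therefore closed, and some $P_j(a)$ is nonzero. By compactness, $\max_j|P_j(a)|>\gamma$ on this set for some $\gamma>0$.

Now suppose that $|P_j(b)|\le\gamma$ for all $j$. A point $b'$ of least norm in the closure of the real orbit of $b$ has the same invariants as $b$, and it has minimum norm in its own orbit. If $\|b'\|\ge1$, then $b'/\|b'\|$ contradicts the choice of $\gamma$. Hence the orbit of $b$ enters the open unit ball.

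Apply this to $b=(\xi,su)$ with $s>0$. The infimum in (2.4) is at most $1/s$ whenever $s^{m_j}|P_j(\xi,u)|\le\gamma$ for all $j$. Together with (2.5), this shows that the infimum is comparable to $\max_j|P_j(\xi,u)|^{1/m_j}$. Take a common multiple $m$ of the $m_j$, and set $P=(P_j(\cdot,u)^{m/m_j})_j$ and $\theta=1/m$. □

In particular, let $T$ act on $R$ through multiplication by $1/\det T$. We obtain a polynomial map $P_0$ and an exponent $\theta_0$, depending only on $n$ and $D$, with

$$1/\delta(\xi)\asymp\|P_0(\xi)\|^{\theta_0}. \tag{2.6}$$

The map $p_0(x)=P_0(J_x,I)$ is polynomial in $x$, of degree at most $C$. Define

$$N_0=\sup_{x\in\Omega}1/\delta(x)\asymp\max_\Omega\|p_0\|^{\theta_0}. \tag{2.7}$$

**LEMMA 3.** $N\ge cN_0$.

*Proof.* By Lemma 1(c) and (2.6), the integral of $\|p_0\|^{\theta_0}$ over any flat subset of $\Omega$ is at most $C$. By (2.1), its integral over $\Omega$ is at least $cN_0$. □

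## 3. A Triangulation Scheme

### A TIE-BREAKING RULE

For $k=1,\dots,n$, define

$$\Psi_k(T)=\|T^{-1}e_1\wedge\dots\wedge T^{-1}e_k\|,$$

where $e_1,\dots,e_n$ are the unit vectors. Thus $1/\Psi_k$ is proportional to the volume of the section of $TB$ by the span of $e_1,\dots,e_k$, and $\Psi_n=1/|\det T|$. We will maximize the volume first and use the smaller sections to break ties.

Call a product of nonnegative integer powers of the $\Psi_k$ a *score* if $\Psi_n$ occurs in it. A score $\Phi$ has the form $\|u\cdot T\|$, with $u$ in a tensor product of exterior powers, so (2.2) and Lemma 2 apply to it. On admissible matrices all $\Psi_k\ge1$, and so $\Phi\ge1/|\det T|$. Consequently, $\Phi$ has compact sublevel sets among the matrices admissible for $g$, and attains a minimum $\Phi^*(g)$ there.

For $\kappa\ge1$, a *$\kappa$-minimizer* is an admissible $T$ with $\Phi(T)\le\kappa\Phi^*(g)$. The next lemma shows that a fixed finite weight is enough to give one criterion priority over another.

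**LEMMA 4.** *For each score $\Phi$ and each $k$, there is a positive integer $M$, independent of $g$ and $\kappa$, such that every $\kappa$-minimizer of $\Phi^M\Psi_k$ is a $2\kappa$-minimizer of $\Phi$.*

*Proof.* Constants in this proof may depend on $\Phi$, but not on $g$. For $s\ge1$, let $h(s)\geq 1$ be the minimum of $\Psi_k$ over the $s$-minimizers of $\Phi$. Applying (2.2) to the admissibility constraint, to $\Phi$ and to $\Psi_k$ shows that $\log h$ is a convex function of $\log s$.

By the Tarski–Seidenberg theorem [3], the graph of $h$ is described by sign conditions on a fixed list of polynomials in $(g,s,h)$. Fix $g$. The graph has empty interior in the plane, so each of its points is a zero of a listed polynomial that does not vanish identically in $(s,h)$. Multiplying these polynomials gives a nontrivial relation

$$\sum_{i=0}^{\Delta}a_i(s)h(s)^i=0,\qquad\deg a_i\le\Delta, \tag{3.1}$$

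where $\Delta$ is independent of $g$.

The nonzero $a_i$ have at most $\Delta(\Delta+1)$ complex roots in total. Hence there is an interval $E\subseteq[1,2]$, of a length depending only on $\Delta$, whose distance from every root is at least its length. On $E$, each nonzero $|a_i|$ varies by a factor of at most $2^\Delta$.

At each $s\in E$, the two terms of (3.1) that are largest in absolute value are within a factor $\Delta$ of each other. Among $(\Delta+1)^2+1$ equally spaced points of $E$, two points $s_1<s_2$ have the same pair $i\ne j$ of largest terms. For these points,

$$s_2-s_1\ge c,\qquad\big(h(s_1)/h(s_2)\big)^{|i-j|}\le\Delta^24^\Delta .$$

The corresponding chord of $\log h$ against $\log s$ therefore has slope at least $-(M-1)$, for a positive integer $M$ independent of $g$. By convexity,

$$h(s)\ge h(2)(s/2)^{-(M-1)}\quad\text{for }s\ge2. \tag{3.2}$$

Let $T$ be a $\kappa$-minimizer of $\Phi^M\Psi_k$, and suppose that $\Phi(T)=s\Phi^*(g)$ with $s\ge2$. Comparison with a matrix attaining $h(2)$ gives $s^Mh(s)\le\kappa2^Mh(2)$. By (3.2), $s\le2\kappa$. □

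Starting from $\Phi_0=\Psi_n$, use Lemma 4 to define $\Phi_k=\Phi_{k-1}^{M_k}\Psi_k$ for $k=1,\dots,n-1$. From now on, let $\Phi=\Phi_{n-1}$. This score depends only on $n$ and $D$.

**LEMMA 5.** *Every $\kappa$-minimizer $T$ of $\Phi$ satisfies $|\det T|\ge\delta(g,I)/(2^n\kappa)$. Any two $\kappa$-minimizers satisfy $\|T^{-1}T'\|\le C_\kappa$, where $C_\kappa$ depends only on $n$, $D$ and $\kappa$.*

*Proof.* By Lemma 4, a $\kappa$-minimizer of $\Phi$ is a $2^n\kappa$-minimizer of each $\Phi_k$. The case $k=0$ is the first assertion. Since $\Psi_n=\Phi_0$ and $\Psi_k=\Phi_k/\Phi_{k-1}^{M_k}$ for $k<n$, each $\log\Psi_k$ varies by at most some $\omega=\omega(n,D,\kappa)$ over the $\kappa$-minimizers.

Write $T'=Te^{-X}Q$ with $X$ symmetric and $Q$ orthogonal. By (2.2), $Te^{-tX}$ is a $\kappa$-minimizer for $0\le t\le1$. The convex functions

$$\psi_k(t)=\log\Psi_k(Te^{-tX})$$

thus vary by at most $\omega$ on $[0,1]$. It follows that $|\psi_k'|\le4\omega$ on $[1/4,3/4]$. Integrating $\sum_k\psi_k''$ over that interval gives a point $t$ in it at which $\psi_k''(t)\le16n\omega$ for all $k$.

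Orthonormalize the columns of $e^{tX}T^{-1}$ in order, obtaining $b_1,\dots,b_n$, and put $X_{ij}=b_i^tXb_j$. Let $\beta=b_1\wedge\dots\wedge b_k$, and let $\tilde X$ be the operator that applies $X$ to one factor of a wedge product at a time and adds the results. Differentiation gives

$$\psi_k'(t)=\langle\tilde X\beta,\beta\rangle=\sum_{i\le k}X_{ii},$$

$$\psi_k''(t)=2\big(\|\tilde X\beta\|^2-\langle\tilde X\beta,\beta\rangle^2\big)=2\sum_{i\le k<j}X_{ij}^2 .$$

(These identities are familiar from the Toda flow; see [19].) The first identity bounds the diagonal entries of $X$ in this basis, and the second bounds all other entries. Hence $\|X\|$ is bounded, and so is $\|T^{-1}T'\|=\|e^{-X}\|$. □

**THEOREM 1.** (*Slow Variation*). *For each $x\in R^n$, let $T_x$ minimize $\Phi$ among the matrices admissible at $x$. Then $|\det T_x|\ge2^{-n}\delta(x)$. Moreover, there are constants $c_1,\Lambda>0$, depending only on $n$ and $D$, such that*

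$$y\in x+c_1T_xB\quad\Longrightarrow\quad\|T_x^{-1}T_y\|\le\Lambda\ \text{ and }\ \|T_y^{-1}T_x\|\le\Lambda. \tag{3.3}$$

*Proof.* The determinant bound follows from Lemma 5. Put $\varphi(x)=\Phi(T_x)$. By Lemma 2, $\varphi\asymp\|p\|^\theta$ for a polynomial map $p$ of degree at most $C$.

If $y\in x+T_xB$, then $cT_x$ is admissible at $y$ by Lemma 1(a). Since $\Phi$ is homogeneous, $\varphi(y)\le\Phi(cT_x)\le C\varphi(x)$. Thus the polynomial $z\mapsto p(x+T_xz)$ is bounded by $C\|p(x)\|$ on $B$. By equivalence of norms, so is its derivative. For a sufficiently small $c_1\le 1$, we therefore have $\|p(y)\|\ge\|p(x)\|/2$ on $x+c_1T_xB$.

For such $y$, it follows that $\Phi(cT_x)\le C\varphi(y)$. Hence both $cT_x$ and $T_y$ are $C$-minimizers for $J_y$, and Lemma 5 gives (3.3). □

### FROM ELLIPSOIDS TO SIMPLICES

Property (3.3) says that the ellipsoids define a slowly varying metric in the sense of Hörmander [11, Section 1.4]. The first step below is the usual covering argument for such metrics.

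**THEOREM 2.** (*Main Triangulation Result*). *Let $f$ be a polynomial map of degree at most $D$ in $n$ variables, let $\Omega$ be a box, and let $\varepsilon>0$. With constants depending only on $n$ and $D$,*

$$N\asymp\frac{\operatorname{vol}\Omega}{\inf_{x\in\Omega}v(x)}. \tag{3.4}$$

*Furthermore, $\Omega$ has a face-to-face triangulation into at most $CN$ flat simplices, each of which meets at most $C$ others.*

*Proof. Step 1: a cover.* If $x+c_1T_xB$ and $y+c_1T_yB$ meet, then applying (3.3) at a common point gives

$$\Lambda^{-2}T_xB\subseteq T_yB\subseteq\Lambda^2T_xB. \tag{3.5}$$

Put $r_1=\min\{c_0,c_1\}/\sqrt n$ and $r=r_1/(1+\Lambda^2)$. The ellipsoids $x+rT_xB$, $x\in\Omega$, lie in $2\Omega$ and have volume at least $c/N_0$. Choose a maximal pairwise disjoint family of them, with centers $x_1,\dots,x_m$. Then $m\le CN_0$.

By maximality and (3.5), the parallelepipeds

$$R_i=x_i+r_1T_{x_i}[-1,1]^n$$

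cover $\Omega$. They are flat by Lemma 1(b). Thus $N\le CN_0$, and Lemma 3 gives $N\asymp N_0$. This proves (3.4).

If $R_j$ meets $R_i$, then by (3.5) the ellipsoid $x_j+rT_{x_j}B$ lies in $x_i+CT_{x_i}B$ and has volume at least $c|\det T_{x_i}|$. These ellipsoids are disjoint, so $R_i$ meets at most $C$ of the $R_j$.

*Step 2: a partition.* Cut each $R_i\cap\Omega$ by the facet hyperplanes of all the $R_j$ that meet it. Keep the full-dimensional closed pieces that are not contained in any $R_j$ with $j<i$. The pieces kept cover $\Omega$ and have disjoint interiors. There are at most $CN$ of them. Each is a flat polytope with at most $C$ faces, and each meets at most $C$ others.

*Step 3: a triangulation.* For a piece $K$ containing $x$, let $F_K(x)$ be its smallest face containing $x$, and put

$$\sigma(x)=\bigcap_{K\ni x}F_K(x).$$

The relative interiors of these faces all contain $x$, so their intersection is the relative interior of $\sigma(x)$. Also, $y\in\sigma(x)$ implies $\sigma(y)\subseteq\sigma(x)$.

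Suppose that $y$ is in the relative interior of $\sigma(x)$. Every piece containing $x$ then has the same tangent cone at $y$ as at $x$, and so does $\Omega$. These pieces therefore cover a neighborhood of $y$ in $\Omega$, and no other piece contains $y$. Hence $\sigma(y)=\sigma(x)$.

It follows that the relative interiors of the finitely many polytopes $\sigma(x)$ partition $\Omega$, and that the relative boundary of each is a union of lower-dimensional ones. In order of increasing dimension, choose a relative interior point of each polytope and join it to the already triangulated boundary. This produces a face-to-face triangulation, whose simplices correspond to chains of the polytopes $\sigma(x)$.

By Step 2, each piece contains at most $C$ of these polytopes, and therefore at most $C$ simplices. Each simplex lies in a piece, so it is flat and meets at most $C$ others. □

**COROLLARY 1.** *Suppose that $f$ can be approximated within $\varepsilon$ by an affine map on each of $m$ convex sets covering $\Omega$. Then it can be approximated within $\varepsilon$ by its continuous piecewise linear interpolant on a triangulation of $\Omega$ with at most $Cm$ simplices.*

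*Proof.* The given sets are flat for the tolerance $2\varepsilon$. Doubling the tolerance changes $\delta(x)$ by a factor of at most $2^n$, so $N\le Cm$. On a flat simplex, the interpolation error is at most $\varepsilon$ by (1.2). □

**COROLLARY 2.** *For fixed $f$ and $\Omega$, there is a rational $\rho\ge0$ such that the smallest flat triangulation has $\Theta(\varepsilon^{-\rho})$ simplices as $\varepsilon\to0$. Here the constants may depend on $f$, $\Omega$ and the norm.*

*Proof.* By (2.7), its size is comparable to $\max_{x\in\Omega}\|P_0(J_x/\varepsilon,I)\|^{\theta_0}$. Take $\rho$ to be $\theta_0$ times the degree in $1/\varepsilon$ of this polynomial map. □

## 4. A Two-Node Branching Algorithm

A small triangulation does not directly give a small branching tree, because each branching hyperplane crosses its entire node and may cut many simplices. We need a way to shrink a node gradually while keeping large flat sets available at all of its points.

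### A POTENTIAL FOR NODE SHAPES

With $P_0$ as in (2.6), consider the polynomial map

$$G_x(z,A)=P_0(J_{x+z},A),\qquad(z,A)\in R^n\times R^{n\times n}.$$

Its degree is at most $C$. Polynomial maps of this degree form a module under the Fischer norm and the action $(G\cdot S)(z,A)=G(Sz,AS^{-1})$. For invertible $S$, define

$$\Gamma(x,S)=\|G_x\cdot S\|^{\theta_0},\qquad\nu(x,S)=\Gamma(x,S)\,|\det S|.$$

The Fischer norm is comparable to the maximum over $z\in B$ and over matrices $A$ of operator norm at most one. For these matrices, $\delta(g,AS^{-1})\ge\delta(g,S^{-1})$, with equality at $A=I$. Hence (2.6) gives

$$\Gamma(x,S)\asymp\sup_{y\in x+SB}\frac1{\delta(J_y,S^{-1})}. \tag{4.1}$$

Thus $\Gamma$ measures the number of cells needed per unit volume when the cells must fit within the shape $SB$. By (2.7), Lemma 3 and equivalence of norms,

$$\Gamma(x,I)\le CN\quad\text{for }x\in\Omega. \tag{4.2}$$

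**LEMMA 6.** *There is a constant $C_1\ge1$ for which the following hold.*

*(a) $\Gamma(x+Sh,S)\le e^{C_1\|h\|}\Gamma(x,S)$ for all $h$.*

*(b) If $\nu(x,S)\ge2$, there is a matrix $S'$ such that*

$$\tfrac12SB\subseteq S'B\subseteq SB,\qquad|\det S'|=\tfrac12|\det S|,\qquad\Gamma(x,S')\le e^{C_1/\log\nu(x,S)}\,\Gamma(x,S).$$

*(c) Always $\nu(x,S)\ge c$. For each $\nu_0$ there is a $\lambda_0>0$, depending only on $n$, $D$ and $\nu_0$, such that $x+\lambda_0SB$ is flat whenever $\nu(x,S)\le\nu_0$.*

*Proof.* The polynomial $G_{x+Sh}\cdot S$ is obtained from $G_x\cdot S$ by the translation operator $\exp(h^t\nabla_z)$, whose norm is at most $e^{C\|h\|}$. This proves (a).

By (4.1), $\delta(J_x,S^{-1})\ge c_2/\Gamma(x,S)$ for a constant $c_2\le1$. Shrinking a maximizer if necessary, we obtain $T$ with

$$\|J_x\circ T\|\le1,\qquad\|S^{-1}T\|\le1,\qquad|\det T|=c_2/\Gamma(x,S). \tag{4.3}$$

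The singular values of $S^{-1}T$ are at most one, and their product is $c_2/\nu(x,S)$. Hence $\nu(x,S)\ge c_2$. If $\nu(x,S)\le\nu_0$, each singular value is at least $c_2/\nu_0$, so $(c_2/\nu_0)SB\subseteq TB$. Lemma 1(b) now gives (c).

For (b), Lemma 1(a) shows that $\|(J_y,T^{-1})\cdot T\|\le C$ for every $y\in x+TB$. Thus $\delta(J_y,T^{-1})\ge c|\det T|$, and (4.1) yields

$$\Gamma(x,T)\le C/|\det T|\le C\,\Gamma(x,S).$$

Write $T=Se^{-X}Q$, with $X$ positive semidefinite and $Q$ orthogonal. By (4.3), $\operatorname{tr}X\ge\log\nu(x,S)$. Put

$$t=\frac{\log2}{\operatorname{tr}X}\le1,\qquad S'=Se^{-tX}.$$

The eigenvalues of $e^{-tX}$ are at most one and have product $1/2$, which gives the inclusions and the determinant. Finally, (2.2) gives $\Gamma(x,S')\le\Gamma(x,S)^{1-t}\Gamma(x,T)^t\le C^t\Gamma(x,S)$. □

### PARTITIONING STRATEGY

Set $\nu_0=e^{12C_1}$, and take $\lambda_0\le1/(24C_1)$ as in Lemma 6(c). Let $L$ be the least integer with

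$$L\ge2+2\log\max\Big\{1,\ \sup_{x\in\Omega}\Gamma(x,I)\Big\}.$$

Then $L\le C(1+\log N)$ by (4.2). Put $\lambda=\lambda_0/L$ and $\mu=\lambda/L$.

To *cut a polytope $K$ along $S$*, intersect it with a translate of the grid whose cells have the shape $(\lambda/\sqrt n)S[0,1]^n$, and keep the full-dimensional pieces $K_i$. This can be done by successive two-way hyperplane splits. Each piece lies in $x_i+\lambda SB$ for any $x_i\in K_i$. Choose the translate so that

$$\sum_i\operatorname{vol}(K_i+\mu SB)\le(1+2\sqrt n/L)^n\operatorname{vol}(K+\mu SB). \tag{4.4}$$

Such a translate exists by averaging, as in the shifting technique of [10]. Indeed, work in the coordinates given by $S$. A point belongs to $K_i+\mu B$ only if it belongs to $K+\mu B$ and the cube of side $2\mu$ centered at it meets the $i$th grid cell. Under a uniformly random translation, this cube meets $(1+2\sqrt n\,\mu/\lambda)^n$ cells on average.

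### OUTLINE OF THE ALGORITHM

Each node is a triple $(K,x,S)$ with $x\in K\subseteq x+\lambda SB$.

*Initialization Step.* Cut $\Omega$ along $I$. For each piece $K$, choose $x\in K$ and create the node $(K,x,I)$.

*Main Step.* Select an unprocessed node $(K,x,S)$. If $\nu(x,S)\le\nu_0$, declare it a leaf. Otherwise, take $S'$ from Lemma 6(b), cut $K$ along $S'$, and create a node $(K_i,x_i,S')$ with $x_i\in K_i$ for each piece.

*Termination Check.* Stop when every node has been processed.

### SIZE ANALYSIS

**THEOREM 3.** (*Main Branching Result*). *Let $f$ be a polynomial map of degree at most $D$ in $n$ variables, let $\Omega$ be a box, and let $\varepsilon>0$. The algorithm partitions $\Omega$ into flat polytopes by a binary tree of hyperplane splits. This tree has at most $CN(1+\log N)^C$ leaves and depth at most $C(1+\log N)$, where $C$ depends only on $n$ and $D$.*

*Proof.* The leaves are flat by Lemma 6(c). In a Main Step that cuts its node, $x_i-x\in\lambda SB\subseteq2\lambda S'B$. Parts (a) and (b) of Lemma 6 give

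$$\Gamma(x_i,S')\le\exp\Big(\frac{C_1}{\log\nu(x,S)}+2C_1\lambda\Big)\Gamma(x,S). \tag{4.5}$$

The exponent is at most $1/6$, while the determinant is halved. Hence $\log\nu$ decreases by more than $1/2$. Every path therefore contains at most $L$ grid cuts, including the initial one.

The initial grid uses at most $CL$ hyperplanes. Each later grid uses at most $C$, because $K\subseteq x+2\lambda S'B$. This proves termination and the depth bound.

Along a path, the values of $\log\nu$ at the nodes that are cut exceed one and are more than $1/2$ apart. Their reciprocals thus sum to at most $2\log L$. Multiplying the inequalities (4.5), and using (4.2) and $\lambda L=\lambda_0$, shows that every leaf satisfies $\Gamma(x,S)\le CNL^{2C_1}$. Since $\nu(x,S)\ge c$, each leaf has

$$\operatorname{vol}(K+\mu SB)\ge c\mu^n|\det S|\ge\frac{c}{NL^{2n+2C_1}}. \tag{4.6}$$

On the other hand, the shapes $SB$ are nested along every path. Repeated use of (4.4) therefore gives

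$$\sum_{\text{leaves}}\operatorname{vol}(K+\mu SB)\le(1+2\sqrt n/L)^{nL}\operatorname{vol}(2\Omega)\le C.$$

Comparison with (4.6) bounds the number of leaves by $CNL^{2n+2C_1}$. □

**REMARK 1.** Every cell in Theorems 2 and 3 lies in an ellipsoid of Lemma 1(b). It therefore comes with an affine map $\ell$ such that $|f-\ell|\le\varepsilon/2$ on the cell. For the maximum norm, the constraints $|w-\ell(x)|\le\varepsilon/2$ give a linear programming relaxation of $PP$ over the cell with error at most $\varepsilon$. No convex hull needs to be computed.

## 5. An Explicit Formula for a Single Polynomial

In mesh adaptation it is customary to prescribe the cell size from the Hessian alone. This can fail at individual points, where higher derivatives may dominate. For a single polynomial, it nevertheless gives the correct total count at every tolerance.

**THEOREM 4.** *Let $f$ be a real polynomial of degree at most $D$ on $\Omega=[-1,1]^n$, with Hessian $H(x)$, and measure errors by absolute value. For every $\varepsilon>0$, with constants depending only on $n$ and $D$,*

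$$N\asymp\int_\Omega\det\big(I+\varepsilon^{-2}H(x)^2\big)^{1/4}\,dx. \tag{5.1}$$

*Proof.* Take $\varepsilon=1$. The complex polynomial $F=f-\frac{\mathrm i}2\sum_jx_j^2$ has Hessian $M=H-\mathrm iI$, and $|\det M|^2=\det(I+H^2)$ at real points. By (2.1) and $N\asymp N_0$, it suffices to prove that $N_0\asymp\max_\Omega|\det M|^{1/2}$.

If $T$ is admissible at $x$, then $\|T^tM(x)T\|\le C$. Taking determinants gives $1/\delta(x)\ge c|\det M(x)|^{1/2}$, which proves one inequality.

For the other, let $s_k(x)$ be the sum of the squared moduli of the $k\times k$ minors of $M(x)$. By (2.1), there is a point $x_0\in\Omega$ at which each of the polynomials $\|p_0\|^2,s_1,\dots,s_n$ is at least $c$ times its maximum on $\Omega$. In particular, $N_0\asymp1/\delta(x_0)$.

Choose orthonormal coordinates in which $M(x_0)$ is diagonal, with diagonal entries of moduli $\eta_1\ge\dots\ge\eta_n\ge1$. This change leaves the $s_k$ unchanged. Every $k\times k$ minor is at most $C\eta_1\cdots\eta_k$ in modulus on $\Omega$. By equivalence of norms, the same holds on the complex unit ball about $x_0$. The leading principal minor $\Delta_k$ has modulus $\eta_1\cdots\eta_k$ at $x_0$, so $|\Delta_k|\asymp\eta_1\cdots\eta_k$ on a complex ball of radius $c$ about $x_0$.

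On this ball, Gaussian elimination gives

$$M=U\operatorname{diag}(d_1,\dots,d_n)\,U^t,\qquad d_k=\Delta_k/\Delta_{k-1},\qquad|d_k|\asymp\eta_k,$$

where $\Delta_0=1$ and $U$ is unit lower triangular. The entries below the diagonal in column $k$ of $U$ are $k\times k$ minors divided by $\Delta_k$. Hence $U$ and $U^{-1}$ are holomorphic and bounded by $C$, and $U(x_0)=I$.

Let $b_1(x),\dots,b_n(x)$ be the columns of $(U^t)^{-1}$, and put

$$F_{j_1\dots j_k}(x)=F^{(k)}(x)\big[b_{j_1}(x),\dots,b_{j_k}(x)\big].$$

We claim that for $2\le k\le D$, on a complex ball of radius $c$ about $x_0$,

$$|F_{j_1\dots j_k}|\le C\eta_{j_2}\quad\text{whenever }j_1\le j_2\le\dots\le j_k. \tag{5.2}$$

For $k=2$, this holds because $(F_{ij})=\operatorname{diag}(d_1,\dots,d_n)$. For $k\ge3$, let $\partial$ denote differentiation along $b_{j_1}$. The product rule gives

$$F_{j_1\dots j_k}=\partial F_{j_2\dots j_k}-\sum_{m=2}^kF^{(k-1)}\big[b_{j_2},\dots,\partial b_{j_m},\dots,b_{j_k}\big].$$

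On a ball of half the previous radius, the first term is at most $C\eta_{j_3}\le C\eta_{j_2}$ by induction and Cauchy's estimate. In the other terms, expand $\partial b_{j_m}$ in the basis $b_1,\dots,b_n$; the coefficients are bounded. Each resulting component has at most one index smaller than $j_2$, so it too is at most $C\eta_{j_2}$ by induction. This proves (5.2).

Now take $T=\operatorname{diag}(\eta_j^{-1/2})$. At $x_0$ the $b_j$ are the unit vectors, and

$$\eta_{j_2}\le(\eta_{j_1}\eta_{j_2})^{1/2}\le(\eta_{j_1}\cdots\eta_{j_k})^{1/2}.$$

The derivatives of $f$ and $F$ of order at least three agree, and $\|T^tH(x_0)T\|\le\sqrt n$. Thus (5.2) gives $\|J_{x_0}\circ T\|\le C$, and $cT$ is admissible at $x_0$. Consequently,

$$N_0\asymp1/\delta(x_0)\le C(\eta_1\cdots\eta_n)^{1/2}=C|\det M(x_0)|^{1/2}.\qquad\square$$

In particular, for a single polynomial the exponent in Corollary 2 is half the maximum rank of the Hessian.

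### THE BILINEAR OBJECTIVE

**COROLLARY 3.** *Let $f(x,y)=c^tx+d^ty+x^tGy$ with $(x,y)\in[-1,1]^n$, and let $G=\sum_i\sigma_iu_iv_i^t$ be a singular value decomposition with $\sigma_i>0$. Then $N\asymp\prod_i(1+\sigma_i/\varepsilon)$. This order is attained by partitioning only the ranges of the linear forms $u_i^tx$.*

*Proof.* The nonzero eigenvalues of the Hessian are $\pm\sigma_i$, so the estimate follows from (5.1). Divide the range of each $u_i^tx$ into intervals of length at most $\varepsilon/(2n^{3/2}\sigma_i)$. If $x$ and $x^0$ lie in the same cell, then $|(x-x^0)^tGy|\le\varepsilon/2$. Hence each cell is flat. □

Thus, for accuracy over the whole box, branching on one set of variables as in [17], after a suitable linear substitution, is optimal up to a factor depending only on the dimension. Triangular or quadrilateral cells can improve only that factor.

### THE NEED FOR VARYING DIRECTIONS

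In higher degree, no fixed substitution plays this role. For $n\ge4$, consider

$$f=g^2,\qquad g(s,u)=u_0+u_1s+\dots+u_{n-2}s^{n-2},\qquad(s,u)\in[-1,1]^n.$$

The Hessian of $g$ is supported in one row and one column. Hence $\nabla^2f=2\nabla g\nabla g^t+2g\nabla^2g$ has rank at most three. By Theorems 3 and 4, there is a branching tree with $O(\varepsilon^{-3/2}\log^C(1/\varepsilon))$ flat leaves as $\varepsilon\to0$.

Suppose instead that all cells have facet normals in a fixed finite set, which we may assume includes the coordinate directions. Their edges then have finitely many possible directions $a$.

No $\partial_a^2f$ vanishes identically. Otherwise $g^2$ would be affine, and hence $g$ constant, on every line in direction $a$, whereas $\partial_ag\equiv0$ forces $a=0$. There is therefore a sub-box on which all the $|\partial_a^2f|$ are bounded below by a positive number.

The intersection of a flat cell with this sub-box has a bounded number of edges. Applying (1.2) at their midpoints shows that each has length $O(\sqrt\varepsilon)$. The intersection thus has volume $O(\varepsilon^{n/2})$, and at least a constant times $\varepsilon^{-n/2}$ cells are needed. Here the constants depend on the chosen set of normals.

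## 6. Summary and Extensions

For polynomial maps of fixed degree and dimension, we have compared the subdivisions used in global optimization with the best convex cover of the same accuracy. Requiring a triangulation costs at most a constant factor, and requiring a two-node branching tree costs at most a polylogarithmic factor. Both bounds are uniform in the coefficients and the tolerance. For a single polynomial, the optimal count is given up to a constant by (5.1).

Several questions remain open. We do not know whether the logarithmic factor in Theorem 3 is necessary. It is not needed for quadratic maps, since $J_x$ is then independent of $x$ and a single grid suffices. Our constants come from finite generation of invariants and from quantifier elimination. We have not estimated them or implemented the constructions, and a practical substitute for the potential $\Gamma$ would be useful. Finally, it would be of interest to find a comparable theorem for the smallest tree that solves one given instance of $PP$, with pruning taken into account.
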